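\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf A Short Convergence Proof for a Distributed Subgradient Asynchronous Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Asynchronous updating has been proposed as a means of hiding agents' subgradients in distributed optimization. In this paper, we give a short, self-contained proof of the main theorem of Lou, Yu and Wang, which states that their asynchronous subgradient projection algorithm reaches an optimal consensus. We show that the squared distance to an optimal point becomes nonincreasing once an explicit correction of order $1/k$ is added to it. Consensus, optimality and convergence of the estimates then follow from one inequality, with no preliminary consensus analysis and no summation over time windows. The argument also covers a larger class of update schedules. As a complement, we give a short proof of their theorem on adjacency matrix discovery.
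\end{abstract}

{\bf Keywords:} Distributed optimization, asynchronous optimization, perturbed Lyapunov function, privacy preservation.

\section{Introduction}

Many tasks in control and learning require a network of agents to minimize a sum $\sum_{i=1}^n f_i$ of convex functions, of which agent $i$ knows only $f_i$. Nedi\'c and Ozdaglar combined local averaging with local subgradient steps to solve this problem in \cite{no}. Nedi\'c, Ozdaglar and Parrilo then added a projection and proved optimal convergence for a common diminishing stepsize in \cite{nop}.

Lou, Yu and Wang studied the privacy of such methods in \cite{lyw}.\footnote{A later journal version is \cite{lywy}. All theorem numbers and comparisons here refer to \cite{lyw}.} They showed that a malicious agent can learn the adjacency matrix of the synchronous algorithm. They then proposed an asynchronous algorithm, in which each agent keeps its update times secret and uses the stepsize $1/r$ at its $r$-th update. Their main result, Theorem 4.1 in \cite{lyw}, says that all estimates still converge to one optimal point.

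A proof of this result faces two difficulties: the agents hold different estimates, and they use different stepsizes. In \cite{lyw}, the first is handled by quoting a consensus theorem and appealing to a summability argument from another paper. The second is handled by grouping the iterations into time windows and estimating several multiple sums over these windows. Proving consensus first is also the pattern of later analyses of related algorithms, such as those of Zhang and You \cite{zy} and of Wu et al.\ \cite{wu}.

In this paper, we remove both difficulties in the same way. Up to $O(1/k^2)$, each of the two error terms is the increment of an explicit quantity of size $O(1/k)$, so it can be moved into the Lyapunov function. Our contribution is the resulting function, which is nonincreasing at every iteration, and the one-page proof that it gives.

The general device is not ours. It is the perturbed Lyapunov function, or Poisson equation, method of stochastic approximation \cite{ky,bmp}. The one-step distance estimate is the standard one from \cite{nop,lyw}, and the last step is the usual Fej\'er argument \cite{com}. Comparing the inverse of an update count with a multiple of $1/k$ is familiar from randomized algorithms \cite{ned,lee}. Apart from \cite{lyw}, the closest works we know are \cite{zy} and \cite{wp}. Zhang and You \cite{zy} based their algorithm on the observation that the agents' accumulated stepsizes should agree. Wang and Poor \cite{wp} combined the optimality and consensus errors in one weighted sum. They assumed smooth objectives and absolutely summable differences between the agents' expected stepsizes, and neither condition need hold here.

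Section 2 describes the algorithm and the assumptions. Section 3 proves the optimal convergence theorem. Section 4, which is independent of Section 3, treats adjacency matrix discovery, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}

This section recalls the algorithm of \cite{lyw} and then specifies what is to be proved.

\subsection{The Asynchronous Optimization Algorithm}

The agents $1,\dots,n$ are the nodes of a directed graph $\mathcal G$ with a nonnegative adjacency matrix $\bar A=(a_{ij})$, where $a_{ij}>0$ exactly when there is an arc from $j$ to $i$. Agent $i$ has a convex function $f_i:\mathbb R^m\to\mathbb R$. The sum $f=\sum_i f_i$ attains its minimum $f^*$, and its minimizers lie in a compact convex set $X$. We write $P_X$ for the projection onto $X$, $|\cdot|$ for the Euclidean norm and $'$ for the transpose.

Agent $i$ has update times $0\le\kappa_i(1)<\kappa_i(2)<\cdots$. Let $\alpha_i(k)=1/r$ if $k=\kappa_i(r)$, and let $\alpha_i(k)=0$ if $k$ is not an update time of agent $i$. From arbitrary initial values, the estimates evolve by
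\begin{equation}\label{alg}
x_i(k+1)=P_X\Big(\sum_{j=1}^n a_{ij}x_j(k)-\alpha_i(k)d_i(k)\Big),\qquad d_i(k)\in\partial f_i(x_i(k)).
\end{equation}
We number the assumptions as in \cite{lyw}. Assumption 3 is needed only in Section 4.

\medskip
\noindent{\bf Assumption 1}: $\mathcal G$ is strongly connected and aperiodic.

\noindent{\bf Assumption 2}: Every row and every column of $\bar A$ sums to one.

\noindent{\bf Assumption 3}: All subgradients of $f_1,\dots,f_n$ lie in one bounded set.

\noindent{\bf Assumption 4}: There are positive integers $T,t_1,\dots,t_n$ such that agent $i$ has exactly $t_i$ update times in each interval $[sT,(s+1)T)$, $s=0,1,\dots$.

\begin{rem}\label{per}
Aperiodicity is not written in \cite{lyw}. It is automatic under the usual convention $a_{ii}>0$, which is used tacitly there (see the proof of Theorem 3.2 in \cite{lyw}). Stating it loses nothing, because the convergence theorem is false on every periodic graph. Indeed, suppose $\mathcal G$ has period $p\ge2$, with cyclic classes $\mathcal V_0,\dots,\mathcal V_{p-1}$. Take $X=[-2,2]$ and $f_i(y)=\max\{|y|-2,0\}$, and start from the indicator vector of $\mathcal V_0$. All subgradients met are zero, so the state at time $k$ is the indicator vector of $\mathcal V_{k \bmod p}$, which does not converge.
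\end{rem}

We use three textbook facts. First, $P_X$ is nonexpansive. Second, the subgradients of the $f_i$ at points of the compact set $X$ are bounded in norm by some $L$, so each $f_i$ is $L$-Lipschitz on $X$. Third, under Assumption 1 some power of $\bar A$ has only positive entries \cite{sen}.

\subsection{Problem Formulation}

The network reaches an \emph{optimal consensus} if all the sequences $x_i(k)$ converge to the same minimizer of $f$. For $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$, let $\bar Ax$ have the components $\sum_j a_{ij}x_j$, and put
$$
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad h(x)=\max_{i,j}|x_i-x_j|,\qquad G(x)=h(x)+2\big(f(\bar x)-f^*\big).
$$
Note that $h(x)$ is the diameter of the convex hull of $x_1,\dots,x_n$. The function $G$ is continuous and nonnegative, and its zeros are the points $(x^*,\dots,x^*)$ with $x^*\in\arg\min f$. We therefore look for a quantity that is close to the squared distance from $x(k)=(x_1(k),\dots,x_n(k))$ to such a point, and that falls by at least $G(x(k))/k$ at time $k$.

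\section{Optimal Convergence}

In this section, we construct that quantity and deduce the main theorem. All $O(\cdot)$ estimates are for $k\ge1$, with constants independent of $k$.

\subsection{Stepsizes and Disagreement as Increments}

We begin by writing each source of error as an increment.

\begin{lem}\label{clock}
Under Assumption 4, there are bounded sequences $e_i(k)$ such that
$$
\alpha_i(k)=\frac{w_i(k)}{k}+O(k^{-2}),\qquad\text{where } w_i(k)=1+e_i(k+1)-e_i(k)\in[0,T].
$$
\end{lem}
\emph{Proof.}
Let $N_i(k)$ be the number of update times of agent $i$ in $[0,k)$, and let $\tau_i(k)=TN_i(k)/t_i$. This sequence is nondecreasing and equals $k$ whenever $T$ divides $k$. Hence $e_i(k):=\tau_i(k)-k$ satisfies $|e_i(k)|\le T$, and $w_i(k)=\tau_i(k+1)-\tau_i(k)\in\{0,T/t_i\}$. For $k\ge T$, the definition of the stepsize reads
$$
\alpha_i(k)=\frac{N_i(k+1)-N_i(k)}{N_i(k+1)}=\frac{w_i(k)}{\tau_i(k+1)},
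$$
and $\tau_i(k+1)=k+O(1)$. \hfill$\square$

\begin{lem}\label{dis}
Under Assumptions 1 and 2, $H(x):=\sum_{l=0}^\infty h(\bar A^lx)$ is a finite seminorm, and
$$
H(\bar Ax)=H(x)-h(x).
$$
\end{lem}
\emph{Proof.}
Since $h$ is a seminorm, only finiteness needs proof. If a nonnegative matrix $B$ has all row sums equal to $\rho$, then every component of $Bx$ lies in $\rho\,\mathrm{conv}\{x_1,\dots,x_n\}$, so $h(Bx)\le\rho h(x)$. Choose $q\ge1$ and $\eta>0$ such that all entries of $\bar A^q$ are at least $\eta$. Subtracting $\eta$ from every entry shifts all components of $\bar A^qx$ by the same vector and leaves row sums $1-n\eta$. Thus $h(\bar A^qx)\le(1-n\eta)h(x)$ for all $x$, and the series converges geometrically. \hfill$\square$

\subsection{The Convergence Theorem}

We can now prove Theorem 4.1 of \cite{lyw}.

\begin{them}\label{main}(\textbf{Optimal Convergence})
Under Assumptions 1, 2 and 4, algorithm (\ref{alg}) reaches an optimal consensus: for some $x^*\in\arg\min f$, we have $x_i(k)\to x^*$ for every $i$.
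\end{them}
\emph{Proof.}
Fix $z\in\arg\min f$. Put $g_i=f_i-f_i(z)$ and $M=4nTL+1$, and define
$$
V_z(k)=\sum_{i=1}^n|x_i(k)-z|^2,\qquad
R_z(k)=2\sum_{i=1}^n e_i(k)\,g_i(\bar x(k))+MH(x(k)).
$$
For $k\ge1$, the points $x_i(k)$, $\bar x(k)$ and $v_i(k):=\sum_j a_{ij}x_j(k)$ lie in $X$. Hence $g_i(\bar x(k))$, $h(x(k))$ and $R_z(k)$ are bounded.

\smallskip
\emph{The increment of $V_z$.} Both $v_i(k)$ and $\bar x(k)$ are within $h(x(k))$ of $x_i(k)$, so the subgradient inequality gives
$$
d_i(k)'(v_i(k)-z)\ \ge\ g_i(x_i(k))-Lh(x(k))\ \ge\ g_i(\bar x(k))-2Lh(x(k)).
$$
Since $P_X$ is nonexpansive and $|\cdot|^2$ is convex,
\begin{align*}
|x_i(k+1)-z|^2&\le|v_i(k)-z-\alpha_i(k)d_i(k)|^2\\
&\le\sum_j a_{ij}|x_j(k)-z|^2-2\alpha_i(k)\big[g_i(\bar x(k))-2Lh(x(k))\big]+L^2\alpha_i(k)^2.
\end{align*}
Summing over $i$ and using Assumption 2 and Lemma \ref{clock}, we get
\begin{equation}\label{dV}
V_z(k+1)-V_z(k)\le\frac1k\Big[-2\sum_i w_i(k)g_i(\bar x(k))+(M-1)h(x(k))\Big]+O(k^{-2}).
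\end{equation}

\emph{The increment of $R_z$.} As $P_X$ fixes $v_i(k)$, we have $|x_i(k+1)-v_i(k)|\le L\alpha_i(k)$. Thus $x(k+1)=\bar Ax(k)+O(1/k)$. The matrix $\bar A$ preserves averages, and $g_i$ and $H$ are Lipschitz on $X$ and $X^n$ respectively. With Lemma \ref{dis}, this yields
\begin{align*}
g_i(\bar x(k+1))&=g_i(\bar x(k))+O(1/k),\\
H(x(k+1))&=H(x(k))-h(x(k))+O(1/k).
\end{align*}
Since $e_i$ is bounded and has increments $w_i(k)-1$, it follows that
\begin{equation}\label{dR}
R_z(k+1)-R_z(k)=2\sum_i\big(w_i(k)-1\big)g_i(\bar x(k))-Mh(x(k))+O(1/k).
\end{equation}

\emph{Cancellation.} Divide (\ref{dR}) by $k$ and add it to (\ref{dV}). The weights $w_i(k)$ cancel. Because $\sum_i g_i=f-f^*$, the right side becomes $-G(x(k))/k+O(k^{-2})$. On the left side, replacing $R_z(k+1)/k$ by $R_z(k+1)/(k+1)$ costs another $O(k^{-2})$. For a suitable constant $C_z$, the total error is at most $C_z\big(\frac1k-\frac1{k+1}\big)$. Therefore, for all $k\ge1$,
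\begin{equation}\label{key}
E_z(k+1)\le E_z(k)-\frac{G(x(k))}{k},\qquad\text{where } E_z(k):=V_z(k)+\frac{R_z(k)+C_z}{k}.
\end{equation}

\emph{Convergence.} The sequence $E_z$ is bounded below, so (\ref{key}) gives $\sum_k G(x(k))/k<\infty$, and hence $\liminf_k G(x(k))=0$. By compactness, a subsequence of $x(k)$ converges to a zero $(x^*,\dots,x^*)$ of $G$. Now use (\ref{key}) with $z=x^*$. The sequence $E_{x^*}(k)=V_{x^*}(k)+O(1/k)$ is nonincreasing and tends to $0$ along that subsequence. So it tends to $0$, and $V_{x^*}(k)\to0$. \hfill$\square$

\begin{rem}
The proof in \cite{lyw} takes from other papers the facts that $h(x(k))\to0$ and that $\sum_s s^{-1}\max_{sT\le k<(s+1)T}h(x(k))<\infty$. It then estimates three window sums, one of which is split again into three parts and needs a bound on the drift within a window. Here the relation (\ref{dR}), with the two lemmas behind it, replaces all of these steps. Consensus is obtained only in the last line, together with optimality.
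\end{rem}

Assumption 4 entered only through Lemma \ref{clock}, and it can be weakened.

\begin{coro}\label{gen}
Theorem \ref{main} remains true if Assumption 4 is replaced by the condition that $N_i(k)=p_ik+O(k^\theta)$ for all $i$, where $p_i>0$ and $0\le\theta<1$.
\end{coro}
\emph{Proof.}
In the proof of Lemma \ref{clock}, take $\tau_i=N_i/p_i$ and $T=\max_i 1/p_i$. Then $w_i(k)\in[0,T]$, $e_i(k)=O(k^\theta)$ and $\alpha_i(k)=w_i(k)/k+O(k^{\theta-2})$. Consequently $R_z(k)=O(k^\theta)$, and (\ref{dV}) and (\ref{dR}) hold with errors $O(k^{\theta-2})$ and $O(k^{\theta-1})$ respectively. The total error in the cancellation step is $O(k^{\theta-2})$, which is at most $C_z(k^{\theta-1}-(k+1)^{\theta-1})$ for a suitable $C_z$. So the inequality in (\ref{key}) holds for $E_z(k)=V_z(k)+R_z(k)/k+C_zk^{\theta-1}$. We still have $E_z(k)-V_z(k)\to0$, which is all that the last step requires. \hfill$\square$

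\medskip
For example, suppose agent $i$ updates at each time independently with probability $p_i>0$. By the law of the iterated logarithm, the condition of Corollary \ref{gen} holds almost surely with $\theta=2/3$.

\section{Adjacency Matrix Discovery}

In this section, we reprove Theorem 3.5 of \cite{lyw}, the result that motivates algorithm (\ref{alg}). It concerns the synchronous algorithm, which has a common stepsize $\alpha_k$ and no projection. We take $m=1$; for larger $m$ it suffices to look at one coordinate.

Agent $n$ is malicious. It observes the other agents' estimates, collected in this section as $x(k)=(x_1(k),\dots,x_{n-1}(k))'$, and sends them a value $u(k)$ of its choice. Let $A=(a_{ij})_{i,j<n}$ and $b=(a_{1n},\dots,a_{(n-1)n})'$. As in \cite{lyw}, all entries of $b$ are assumed positive. Then
\begin{equation}\label{syn}
x(k+1)=Ax(k)+bu(k)-\varepsilon(k),\qquad \varepsilon_i(k)=\alpha_kd_i(k).
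\end{equation}
We say that $(A,b)$ is \emph{discovered asymptotically} if matrices computed from the exchanged data converge to it. We use the classical idea of reading a linear system off its impulse response \cite{hk}.

\begin{them}
Let Assumptions 2 and 3 hold, let $\alpha_k\to0$, and suppose that the matrix $K=(b,Ab,\dots,A^{n-2}b)$ is invertible. Then $(A,b)$ is discovered asymptotically by sending $u(k)=1$ when $k$ is a perfect square and $u(k)=0$ otherwise.
\end{them}
\emph{Proof.}
We have $\varepsilon(k)\to0$ and $\|A\|_\infty=\max_i(1-b_i)<1$. By (\ref{syn}),
$$
x(k+1)=A^{k+1}x(0)+\sum_{l=0}^{k}A^l\big(bu(k-l)-\varepsilon(k-l)\big).
$$
Fix $j\ge0$, put $k=r^2+j$ and let $r\to\infty$. The $l$-th summand tends to $A^jb$ if $l=j$ and to $0$ otherwise, and it is bounded by a constant times $\|A\|_\infty^l$. Dominated convergence gives $x(r^2+j+1)\to A^jb$. Hence
\begin{align*}
K_r&:=\big(x(r^2+1),\dots,x(r^2+n-1)\big)\to K,\\
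K_r^+&:=\big(x(r^2+2),\dots,x(r^2+n)\big)\to AK.
\end{align*}
So $K_r$ is invertible for large $r$, and $\big(K_r^+K_r^{-1},\,x(r^2+1)\big)\to(A,b)$. \hfill$\square$

\section{Conclusion}

We derived the optimal convergence of the asynchronous algorithm of Lou, Yu and Wang from one monotone quantity. This quantity is the squared distance to an optimal point, corrected for the offsets of the agents' update counts and for their disagreement. The proof applies to every strongly connected graph on which the theorem is true, and to more general schedules than those of \cite{lyw}. We also recovered the adjacency matrix of the synchronous algorithm from its impulse response. The privacy of the asynchronous algorithm, which \cite{lyw} discusses informally, is a separate question that we have not addressed.

\end{document}
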